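# Outlier detection in regression: smoothed analysis of exact methods

Claude

*Autonomous unpublished manuscript*

## Abstract

The least trimmed squares estimator fits a linear model with $n$ coefficients to the best $h$ out of $m$ observations. When a constant fraction of the data is trimmed, the known running time bounds for computing it exactly are of the form $m^{\Omega(n)}$. We show that a small amount of Gaussian noise in the responses removes the dimension from the exponent. For otherwise adversarial data, with or without regularization, we compute the exact estimator with high probability in expected time $O(n^2m)$, plus a term that is polylogarithmic in $m$ for fixed dimension, noise level and conditioning. We also determine the cost of certifying optimality by spatial branch-and-bound with conic quadratic relaxations. Up to logarithmic factors, $m^{n/4}$ nodes suffice in expectation and are sometimes necessary. The number of nodes is polylogarithmic if the regularization weights are generic or if the data come from a regular population.

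## 1 Introduction

Outlier detection in linear regression can be posed as the mixed-integer optimization (MIO) problem
$$
\min_{x\in\mathbb R^n,\ z\in\{0,1\}^m}\ \sum_{i=1}^m (y_i-a_i^\top x)^2(1-z_i)+\lambda\|Tx\|_2^2\quad\text{s.t.}\quad \mathbf 1^\top z\le m-h, \tag{LTS}
$$
where $(a_i,y_i)\in\mathbb R^{n+1}$ are the observations, $z_i=1$ means that observation $i$ is discarded, and $\lambda\ge0$. For $\lambda=0$ this is Rousseeuw's *least trimmed squares* estimator [18], which attains a breakdown point of 50%.

Gómez and Neto [9] derived conic quadratic formulations of (LTS). They solved synthetic instances with $(n,m)=(20,500)$ in seconds, but could not solve some real instances with $(n,m)=(4,50)$ in ten minutes, and concluded that size says little about difficulty. Worst-case theory, on the other hand, predicts a cost of roughly $m^n$, which excludes large datasets even in small dimension. The purpose of this paper is to find how the cost of exact optimization grows with $m$ when the data contain some noise.

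### 1.1 Least trimmed squares with perturbed responses

We use smoothed analysis [20]: an adversary chooses an instance, and the responses are then slightly perturbed. Throughout, $\|\cdot\|$ is the $\ell_\infty$ norm and $\sigma,\gamma\in(0,1]$ are given parameters. We assume the following.

**(A1)** We have $m/2\le h\le m$, $\|a_i\|_1\le1$ for all $i$, and $\lambda\|Tv\|_2^2\le m\|v\|^2$ for all $v$.

**(A2)** We have $y_i=\bar y_i+\sigma\xi_i$, where the $\xi_i$ are independent standard Gaussians. The set $B=\{i:|\bar y_i|\le1\}$ has at least $h$ elements.

**(A3)** For every set $S$ of $h$ observations and every $v\in\mathbb R^n$,
$$\sum_{i\in S\cap B}(a_i^\top v)^2+\lambda\|Tv\|_2^2\ge\gamma m\|v\|^2 .$$

The bounds in (A1) and (A2) fix the scale, and responses outside $B$ may be arbitrarily large. Assumption (A3) is automatic under ridge regularization with $T=I$ and $\lambda\ge\gamma m$. For $\lambda=0$ it is a quantitative full-rank condition, and it allows an intercept. We do not assume that the data follow a linear model, or that outliers are separated from the other points.

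*Remark 1.* Suppose that $\lambda=0$, that $B$ contains all observations, and that bounded features are also perturbed by independent $\mathcal N(0,\sigma^2I)$ vectors. Then (A3) need not be assumed. Indeed, $\Pr(|a_i^\top v|\le\sigma\|v\|_2/8)\le0.1$ for $v\ne0$. By the Vapnik–Chervonenkis inequality, with high probability no $v\ne 0$ satisfies this inequality for more than $m/4$ indices. After rescaling the features to meet (A1), we obtain $\gamma=\Omega(\sigma^2/\log m)$ for fixed $n$.

### 1.2 Contributions, outline and notation

Let $\Lambda$ be the smallest power of two with
$$\Lambda\ge C_n\frac{\log m}{\sigma\gamma},$$
where $C_n$ is a sufficiently large constant depending only on $n$.

Our main result, Theorem 2, is a deterministic algorithm that returns an exact optimal solution of (LTS) with probability at least $1-e^{-\Lambda/4}$ over the noise. Its expected number of operations is
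$$O(n^2m)+\Lambda^{O(n^2)} .$$
In every fixed dimension this is linear in $m$, as for ordinary least squares, even if $\sigma\gamma$ decays like a small power of $m$. A variant uses $m\Lambda^{O(n)}$ operations, and Proposition 7 shows that, under a standard hypothesis, an exponent linear in $n$ cannot be avoided.

This algorithm does not certify its answer, so we also study a branch-and-bound method that does. It explores $m^{n/4}\Lambda^{O(n)}$ nodes in expectation (Theorem 3). The exponent $n/4$ is optimal among methods that branch on $x$ and convexify each observation separately (Theorem 4). The factor $m^{n/4}$ disappears for generic diagonal regularizers and for samples from regular populations (Propositions 5 and 6).

In §2 we review earlier work. In §3 we bound the size of the set of near-optimal solutions. We derive the linear-time algorithm in §4, study branch-and-bound in §5, and conclude in §6.

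**Notation.** Let $r_i(x)=y_i-a_i^\top x$, and define
$$q_S(x)=\sum_{i\in S}r_i(x)^2+\lambda\|Tx\|_2^2,\qquad F(x)=\min_{|S|=h}q_S(x),\qquad F^*=\min_xF(x).$$
Thus $F^*$ is the optimal value of (LTS). A set attaining $F(x)$ is a *kept set* at $x$. A point is *$t$-optimal* if $F(x)\le F^*+t$. We write $s(x)$ for the $h$-th smallest of the numbers $|r_i(x)|$. By (A1), the functions $r_i$ and $s$ are 1-Lipschitz.

Let $X=[-\Lambda,\Lambda]^n$. For a power of two $\delta\in[1/m,\Lambda]$, a *$\delta$-cube* is a closed cell of the grid $\delta\mathbb Z^n$ contained in $X$. For a $\delta$-cube $Q$ with center $x_Q$, we put
$$j_Q=\lceil s(x_Q)/\delta\rceil,\qquad J_Q=[(j_Q-2)\delta,(j_Q+1)\delta].$$
Then $s(x)\in J_Q$ for all $x\in Q$.

Constants $C,c>0$ may depend on $n$ but not on $C_n$, and constants in exponents are absolute. We take $C_n$ large enough that $\Lambda\ge C\log m/(\sigma\gamma)$ and $(mΛ)^{O(n^2)}\le e^{\Lambda/8}$ for all constants that occur. We count arithmetic operations and comparisons on real numbers, and allow rounding for the purpose of indexing an array.

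## 2 Review of exact methods for outlier detection

Problem (LTS) is NP-hard [3] and is usually handled by heuristics such as FAST-LTS [19]. Hössjer [11] gave an exact algorithm for simple regression, and Agulló [1] gave a branch-and-bound method. Mount et al. [14] gave an exact $O(m^{n+1})$ algorithm. They also showed that the exponent must grow linearly with $n$, under a conjecture on detecting affine degeneracies. In [15] they branch on the coefficients to compute approximate solutions.

Early MIO formulations use big-M constraints [22]. Gómez and Neto [9] proved that convexifying a single term of (LTS) over $\mathbb R^n$ gives only the bound zero, and obtained stronger relaxations from the regularizer. For the penalized variant of (LTS), Meng, Gómez and Mazumder [12] use hyperplane arrangements to obtain trees of polynomial size for fixed $n$, with an exponent that grows with $n$. Xu et al. [21] extend this guarantee to other losses. We know of no earlier bound for exact LTS with a constant trimmed fraction in which the exponent of $m$ is independent of $n$, even for samples from a linear model.

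The usual tool in the smoothed analysis of discrete problems is an inverse polynomial gap between the two best solutions [2]. Here such a gap leads only to a grid with $m^{\Omega(n)}$ points, so we need to control near-optimal solutions at every scale. Three ideas that we use come from other settings. Molchan [13] compared the event that a point is nearly optimal with the location of the optimum, for fractional Brownian motion. Grill, Valko and Munos [10] optimize a Brownian path using bounds that hold only with high probability. The link between second-order bounds and small search trees is classical in global optimization [6].

## 3 Isolation results

In this section we show that the $t$-optimal points can be covered by few cubes of side $t^{2/3}m^{-1/3}$. We assume $m\ge\Lambda^3$ from now on. Otherwise there are at most $(2\Lambda m)^n\le\Lambda^{5n}$ cubes of each size, complete enumeration (§4.1) takes $\Lambda^{O(n)}$ operations, and our upper bounds are immediate.

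### 3.1 Typical samples

Let $\mathcal E$ be the event that $|\xi_i|\le\sqrt\Lambda$ for all $i$ and
$$
\#\{i:\ \big||r_i(x)|-s\big|\le w\}\le\Lambda mw\qquad\text{for all }x\in X,\ s\in[0,4\Lambda],\ w\ge1/m. \tag{1}
$$

**Proposition 1.** *We have $\Pr(\mathcal E)\ge1-e^{-\Lambda/3}$. On $\mathcal E$, every minimizer of $F$ lies in $X$, and*
$$
\frac1{4\Lambda}<s(x)\le2\Lambda\qquad\text{for all }x\in X. \tag{2}
$$

*Proof.* The condition on $\xi$ fails with probability at most $2me^{-\Lambda/2}$. For fixed $x$, $s$ and $w\ge1/m$, the number of indices with $||r_i(x)|-s|\le4w$ has mean at most $7mw/\sigma$. By Chernoff's bound it exceeds $\Lambda mw$ with probability at most $2^{-\Lambda}$. Take a union bound over $(x,s)$ in a grid of spacing $1/m$ and over $w\in\{1/m,2/m,4/m,\dots\}\cap[0,1]$. Rounding $(x,s)$ to the grid and rounding $w$ down gives (1), which is trivial for $w\ge1$.

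On $\mathcal E$ we have $|y_i|\le2\sqrt\Lambda$ for $i\in B$. Hence $s(0)\le2\sqrt\Lambda$ and $F(0)\le4\Lambda m$. If $x$ is a minimizer with kept set $S$, then (A3) gives
$$\gamma m\|x\|^2\le2\sum_{i\in S\cap B}y_i^2+2F(x)\le16\Lambda m,$$
so $x\in X$. The upper bound in (2) holds because $s$ is 1-Lipschitz. The lower bound follows from (1) with $s=0$ and $w=1/(4\Lambda)$, since $h\ge m/2$. ∎

### 3.2 Counting near-optimal solutions

Let $N(\delta,t)$ be the number of $\delta$-cubes that contain a $t$-optimal point.

**Theorem 1.** *For every power of two $\delta\in[1/m,\Lambda]$ and every $t\ge0$,*
$$\mathbb E\,N(\delta,t)\le\Lambda^{8n}\left(1+\frac{t^{2/3}}{m^{1/3}\delta}\right)^n .$$

*Proof.* Given a cube that contains a near-optimal point, we push the discarded observations slightly away from the fit. We show that this brings the optimum close to the cube while barely changing the likelihood of the data. Since the optimum is close to few cubes, few cubes can be near-optimal.

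**Reduction to one scale.** Let $\Delta\ge\delta$ be the smallest power of two with $\Lambda^{-2}\sqrt m\,\Delta^{3/2}\ge t$. Then $\Delta\le\max\{\delta,\Lambda^2t^{2/3}m^{-1/3}\}$. If $\Delta\ge\Lambda^{-2}$, the result follows from $N(\delta,t)\le(2\Lambda/\delta)^n\le(2\Lambda^3\Delta/\delta)^n$. Otherwise we use $N(\delta,t)\le(\Delta/\delta)^nN(\Delta,t)$. It therefore suffices to prove
$$
\mathbb E\,N(\Delta,t)\le\Lambda^{6n}\quad\text{when}\quad \frac1m\le\Delta<\Lambda^{-2},\quad t=\varepsilon m\Delta,\quad \varepsilon=\Lambda^{-2}\sqrt{\Delta/m}. \tag{3}
$$
Note that $\varepsilon\le\Lambda^{-2}\Delta$.

Divide $X$ into $(32\Lambda^2)^n$ closed blocks of side $\rho=1/(16\Lambda)$. For a block $U$, let $x_U(y)$ be the lexicographically smallest minimizer of $F$ over $U$ when the responses are $y$.

**The perturbation.** Fix a $\Delta$-cube $Q\subseteq U$ and an integer $j\ge1$, and put $b=(j+1)\Delta$. Define $y'=\Phi(y)$ by
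$$y_i'=y_i+\varepsilon\,\psi_i\operatorname{sign}r_i(x_Q),\qquad \psi_i=\min\left\{1,\frac{(|r_i(x_Q)|-b)_+}{\Delta}\right\}.$$
The map $\Phi$ acts on each coordinate as an increasing piecewise linear bijection of $\mathbb R$. We write $r_i'$, $q_S'$ and $s'$ for the functions defined by $y'$.

Let $A_{Q,j}$ be the event that $\mathcal E$ occurs, $j_Q=j$, and $Q$ contains a $t$-optimal point. We claim that
$$
y\in A_{Q,j}\quad\Longrightarrow\quad j_Q(y')=j\ \text{ and }\ \|x_U(y')-x_Q\|\le2\Lambda^3\Delta. \tag{4}
$$
Only residuals with $|r_i(x_Q)|>b\ge s(x_Q)$ change, and they grow in absolute value. So $s'(x_Q)=s(x_Q)$, which proves the first assertion.

**The kept set changes little.** Let $x\in Q$ be $t$-optimal for $y$, with kept set $S$. Let $x'=x_U(y')$, with kept set $S'$ for $y'$. The Lipschitz property gives
$$|r_i(x_Q)|\le s(x_Q)+\Delta\le b\quad(i\in S),\qquad |r_i(x_Q)|\ge s(x_Q)-\Delta>b-3\Delta\quad(i\notin S).$$
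In particular, no observation in $S$ is moved.

If observation $i$ is moved, then $|r_i(x_Q)|>1/(4\Lambda)$ by (2). As $\|x'-x_Q\|\le\rho$, the residual $r_i(x')$ has the same sign as $r_i(x_Q)$ and absolute value at least $1/(8\Lambda)$. Hence $r_i'(x')^2\ge r_i(x')^2+\varepsilon\psi_i/(4\Lambda)$ for every $i$. Let $M$ be the number of $i\in S'$ with $\psi_i=1$. Then
$$q_{S'}(x')+\frac{\varepsilon M}{4\Lambda}\le q'_{S'}(x')\le q'_S(x)=q_S(x)\le F^*+t .$$
It follows that $q_{S'}(x')\le F^*+t$. Since $q_{S'}(x')\ge F^*$, it also follows that $M\le4\Lambda m\Delta$.

Every other index of $S'\setminus S$ satisfies $b-3\Delta<|r_i(x_Q)|<b+\Delta$, and by (1) there are at most $2\Lambda m\Delta$ such indices. As $|S|=|S'|$, the symmetric difference satisfies $|S\triangle S'|\le12\Lambda m\Delta$.

**The optimum is close.** Put $v=x'-x$. By (A3),
$$q_S(x)+q_S(x')\ge2q_S\!\left(\tfrac{x+x'}2\right)+\tfrac12\gamma m\|v\|^2\ge2F^*+\tfrac12\gamma m\|v\|^2 .$$
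Thus $q_S(x')-q_S(x)\ge\frac12\gamma m\|v\|^2-2t$. The same lower bound holds for $q_{S'}(x)-q_{S'}(x')$. When we add the two inequalities, the regularizer and the common observations cancel, and we obtain
$$\gamma m\|v\|^2-4t\le\sum_{i\in S\triangle S'}|r_i(x')^2-r_i(x)^2| .$$
For $i\in S$ we have $|r_i(x)|\le2\Lambda$. For $i\in S'$ we have $|r_i(x')|\le|r_i'(x')|\le s'(x_Q)+\rho\le2\Lambda+\rho$. So all residuals in the sum are at most $3\Lambda$ in absolute value, and each term is at most $6\Lambda\|v\|$. Using $t\le m\Delta^2$, we get
$$\gamma\|v\|^2\le4\Delta^2+72\Lambda^2\Delta\|v\|.$$
Hence $\|v\|\le\Lambda^3\Delta$, and (4) follows.

**Change of measure.** Let $d_i=y_i'-y_i$, and let $\chi_i$ be the indicator of $0<\psi_i<1$. By a change of variables, every event $A$ satisfies $\Pr(\Phi(A))=\mathbb E[\mathbf 1_Ae^Z]$, where $Z=\sum_iZ_i$ and
$$Z_i=\chi_i\log\left(1+\frac\varepsilon\Delta\right)-\frac{\xi_id_i}\sigma-\frac{d_i^2}{2\sigma^2}.$$
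The $Z_i$ are independent and satisfy $\mathbb Ee^{Z_i}=1$. Moreover,
$$|Z_i|\le\frac\varepsilon\Delta\chi_i+\frac\varepsilon\sigma(|\xi_i|+1),\qquad\text{so}\qquad\Lambda|Z_i|\le2+|\xi_i|.$$
The values of $\xi_i$ with $\chi_i=1$ form a set of length $2\Delta/\sigma$, and $e^{|u|-u^2/2}$ is bounded. Since $\Delta\le\sigma$,
$$\mathbb E\big[Z_i^2e^{\Lambda|Z_i|}\big]\le C\left(\frac{\varepsilon^2}{\Delta\sigma}+\frac{\varepsilon^2}{\sigma^2}\right)\le\frac{\Lambda\varepsilon^2}\Delta=\frac1{\Lambda^3m}.$$
Taylor's theorem gives $e^{-\Lambda u}\le1-\Lambda(e^u-1)+\Lambda^2u^2e^{\Lambda|u|}$ for all real $u$. Therefore $\mathbb Ee^{-\Lambda Z}\le(1+1/m)^m\le e$, and $\Pr(Z<-1)\le e^{1-\Lambda}$. We conclude that
$$
\Pr(A)\le e\Pr(\Phi(A))+e^{1-\Lambda}. \tag{5}
$$

**Counting.** For fixed $Q$ the events $\{j_Q=j\}$ are disjoint, and on $\mathcal E$ we have $1\le j_Q\le3\Lambda m$. By (4) and (5),
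$$\sum_j\Pr(A_{Q,j})\le e\Pr\big(\|x_U(y)-x_Q\|\le2\Lambda^3\Delta\big)+3\Lambda me^{1-\Lambda}.$$
Any point is within $2\Lambda^3\Delta$ of at most $(4\Lambda^3+1)^n$ centers. Summing over all blocks and cubes gives
$$\mathbb E\,N(\Delta,t)\le e(32\Lambda^2)^n(4\Lambda^3+1)^n+(2\Lambda m)^n\big(3\Lambda me^{1-\Lambda}+e^{-\Lambda/3}\big)\le\Lambda^{6n}.$$
This proves (3). ∎

## 4 Application to LTS

By Theorem 1, few $\delta$-cubes are within $\sqrt m\,\delta^{3/2}$ of optimality. In this section we estimate $\min_QF$ to essentially this accuracy. We can then refine cubes down to side about $1/m$, where enumeration is cheap.

### 4.1 Enumeration on small cubes

Call observation $i$ *inside*, *undecided* or *outside* for a cube $Q$ according to whether $|r_i(x_Q)|$ lies below, in or above $J_Q$.

**Proposition 2.** *Suppose we are given the $k$ undecided observations, together with the number and second moments of the inside observations. Then with $C(1+k^{n+2})$ operations we can find $x$ and $S$ such that $|S|=h$ and $q_S(x)\le\min_QF$.*

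*Proof.* For every $x\in Q$, inside observations satisfy $|r_i(x)|<s(x)$ and outside observations satisfy $|r_i(x)|>s(x)$. The undecided observations define $2k$ hyperplanes $r_i(x)=\pm s$ in $\mathbb R^{n+1}$. The faces of their arrangement can be listed with $C(1+k^{n+1})$ operations [7], and each face determines the signs of the numbers $|r_i(x)|-s$.

For each face, form $S$ from the inside observations and those of negative sign. Complete it to size $h$ with observations of sign zero, and skip the face if this is impossible. Minimize each resulting $q_S$ over $\mathbb R^n$ and return the best pair. If $x$ minimizes $F$ on $Q$, then the face containing $(x,s(x))$ yields a kept set at $x$, which proves the claim. ∎

On $\mathcal E$, a cube of side less than $2/m$ has $k\le3\Lambda$ by (1). Treating all observations as undecided solves (LTS) with $Cm^{n+2}$ operations. We call this *complete enumeration*.

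### 4.2 The polynomial model

For $s\ge0$, define $f_i(x,s)=\min\{r_i(x)^2,s^2\}$ and
$$G(x,s)=\sum_{i=1}^mf_i(x,s)-(m-h)s^2+\lambda\|Tx\|_2^2 .$$
Bounding $f_i$ by $r_i(x)^2$ on a kept set and by $s^2$ elsewhere shows that
$$
G(x,s)\le F(x),\quad\text{with equality for }s=s(x). \tag{6}
$$
Hence $\min_QF=\min_{x\in Q}\max_{s\in J_Q}G(x,s)$.

About $m\delta$ of the functions $f_i$ have a kink in $Q\times J_Q$, each of size about $\delta$. The next result shows that, after a polynomial is subtracted, the kinks add up to about $\sqrt{m\delta}\cdot\delta$ rather than $m\delta\cdot\delta$.

**Proposition 3.** *With probability at least $1-e^{-\Lambda/2}$ the following holds. For every $\delta$-cube $Q$ with $\delta\le\Lambda^{-2}$ and every interval $J=[(j-2)\delta,(j+1)\delta]\subseteq[0,3\Lambda]$ with $j\in\mathbb Z$, some polynomial of degree at most $2\Lambda$ is within $\Lambda^3\sqrt m\,\delta^{3/2}$ of $G$ on $Q\times J$.*

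*Proof.* Fix $Q$ and $J$. Let $p_i(x,s)$ be the polynomial $r_i(x)^2$ if $|r_i(x_Q)|\le j\delta$, and $s^2$ otherwise. With $\kappa_i=f_i-p_i$ we have
$$\sum_if_i=\sum_i(p_i-\mathbb Ep_i)+\sum_i(\kappa_i-\mathbb E\kappa_i)+\sum_i\mathbb Ef_i .$$
The first sum is a quadratic polynomial. We treat the other two in turn.

**Fluctuations.** On $Q\times J$, the numbers $|r_i(x)|-s$ and $|r_i(x_Q)|-j\delta$ differ by at most $3\delta$. If $\kappa_i(x,s)\ne0$, then zero lies between them, so both are at most $3\delta$ in absolute value. Consequently $|\kappa_i|\le21\Lambda\delta$, and $\kappa_i$ is nonzero with probability at most $5\delta/\sigma\le\Lambda\delta$. Since $m\delta\ge1$, Bernstein's inequality gives, at any fixed point,
$$\Pr\Big(\Big|\sum_i(\kappa_i-\mathbb E\kappa_i)\Big|>63\Lambda^2\sqrt m\,\delta^{3/2}\Big)\le2e^{-\Lambda}.$$
Each $\kappa_i$ is $C\Lambda$-Lipschitz on $Q\times J$, and $\sqrt m\,\delta^{3/2}\ge1/m$. We take a union bound over all boxes $Q\times J$ and over a net of spacing $m^{-2}$ in each. With probability at least $1-e^{-\Lambda/2}$, the second sum is then at most $C\Lambda^2\sqrt m\,\delta^{3/2}$ in absolute value throughout every box.

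**The mean.** Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2)$. Then
$$\mathbb Ef_i(x,s)=s^2-s^3\int_{-1}^1(1-w^2)\,\varphi_\sigma(sw+a_i^\top x-\bar y_i)\,dw .$$
The argument of $\varphi_\sigma$ is affine in $(x,s)$ and stays within $3\delta$ of its value at $(x_Q,j\delta)$. Fourier inversion gives $|\varphi_\sigma^{(k)}|\le k!\,\sigma^{-k-1}$. Replace $\varphi_\sigma$ by its Taylor polynomial of degree $\Lambda-1$ at that value. The error is at most $\sigma^{-1}(3\delta/\sigma)^\Lambda\le\Lambda2^{-\Lambda}$. So the third sum is within $36m\Lambda^42^{-\Lambda}\le1/m$ of a polynomial of degree $\Lambda+2$. ∎

This polynomial depends on the unknown $\bar y$, but interpolation recovers it well enough. Let $P$ interpolate $G$ on the tensor grid of Chebyshev nodes in $Q\times J_Q$, with degree $2\Lambda$ in each variable. The interpolation operator fixes polynomials of that degree and has norm at most $(1+\log(2\Lambda+1))^{n+1}\le\Lambda/2-1$ in the uniform norm [17]. Thus $|P-G|\le\frac12\Lambda^4\sqrt m\,\delta^{3/2}$ on the box.

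We then compute a number $v(Q)$ within $1/m$ of $\min_{x\in Q}\max_{s\in J_Q}P(x,s)$. To do so we bisect on $u$ in the sentence
$$\exists x\in Q\ \ \forall s\in J_Q:\ P(x,s)\le u .$$
A sentence with one block of $n$ existential variables, one universal variable and $k$ polynomials of degree at most $d$ can be decided with $(kd)^{O(n)}$ operations [16]. Since $|P|\le m\Lambda^4$ on the box, the bisection costs $\Lambda^{O(n)}$ operations in total. On the events of Propositions 1 and 3 we obtain
$$
\Big|v(Q)-\min_QF\Big|\le\eta_\delta:=\Lambda^4\sqrt m\,\delta^{3/2}. \tag{7}
$$

### 4.3 The linear-time algorithm

**Algorithm 1.**

1. Set $\delta=\Lambda^{-2}$, and let $\mathcal L$ be the list of all $\delta$-cubes.
2. While $\delta\ge2/m$:
   - compute $v(Q)$ for every $Q\in\mathcal L$;
   - delete the cubes with $v(Q)>\min_{Q'\in\mathcal L}v(Q')+2\eta_\delta$;
   - split each remaining cube into $2^n$ cubes, and halve $\delta$.
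3. Apply Proposition 2 to every cube in $\mathcal L$, and return the best solution found.

If the center of some cube violates (2), we switch to complete enumeration.

**Theorem 2.** *Under (A1)–(A3), Algorithm 1 returns an optimal solution of (LTS) with probability at least $1-e^{-\Lambda/4}$. It can be implemented with an expected number of operations $m\Lambda^{O(n)}$, and also with an expected number $O(n^2m)+\Lambda^{O(n^2)}$.*

*Proof.* The events of Propositions 1 and 3 both hold with probability at least $1-e^{-\Lambda/4}$. The implementations below never use more than $(m\Lambda)^{O(n^2)}$ operations, so the complement contributes at most one to the expected cost. We assume that both events hold.

**Correctness.** By (7), every cube has $v(Q)\ge F^*-\eta_\delta$, and a cube containing a minimizer has $v(Q)\le F^*+\eta_\delta$. Such a cube is never deleted, so step 3 returns an optimal solution.

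**Number of cubes.** By (7), a cube that survives contains a $4\eta_\delta$-optimal point. Theorem 1 gives $\mathbb E\,N(\delta,4\eta_\delta)\le\Lambda^{O(n)}$. There are $(2\Lambda^3)^n$ initial cubes and at most $\log_2m$ rounds. The expected number of cubes examined is therefore $\Lambda^{O(n)}$.

**Access to the data.** A *query* at $(x,s)\in X\times[0,3\Lambda]$ returns the number and second moments of the vectors $(a_i,y_i)$ with $|r_i(x)|\le s$. It also lists the observations with $||r_i(x)|-s|\le6/m$. One query evaluates $G(x,s)$, a bisection with $O(\log(m\Lambda))$ queries finds $j_Q$, and one query provides the input of Proposition 2 in step 3.

The algorithm thus makes at most $\Lambda^{Kn}$ queries in expectation, for an absolute constant $K$, and performs $\Lambda^{O(n)}$ other operations. Answering each query by a pass over the data gives the first bound.

**Bucketing.** Observations with $|y_i|>5\Lambda$ affect no query. In one pass, sort the other vectors $(a_i,y_i)$ into the cells of a grid of side $\beta=\Lambda^{-Kn-4}$, and store the count and second moments of each cell. There are $\Lambda^{O(n^2)}$ cells, and the pass takes $O(n^2m)$ operations.

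At any $x\in X$, residuals within one cell differ by at most $\beta(1+n\Lambda)\le\beta\Lambda^2$. To answer a query, inspect one observation from each nonempty cell. If it has $||r_i(x)|-s|>\beta\Lambda^2+6/m$, then the whole cell lies on one side of the threshold, and the stored sums suffice. Otherwise, scan the cell.

Every scanned observation has $||r_i(x)|-s|\le2\beta\Lambda^2+6/m$. By (1), a query scans at most $2\beta\Lambda^3m+6\Lambda$ observations. The expected total over all queries is at most $m+\Lambda^{O(n)}$, which gives the second bound. ∎

*Remark 2.* The proof does not use any property of the expected objective beyond its smoothness. In particular, the expected objective may have a continuum of minimizers. The additive term in Theorem 2 is large, and we do not propose Algorithm 1 as a practical method.

## 5 Branch-and-bound

The estimates $v(Q)$ are not valid lower bounds on every input. We now replace them by valid ones.

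### 5.1 The conic relaxation on a cube

For a convex set $Q\subseteq\mathbb R^n$, let
$$Y_i(Q)=\{(x,z,\tau)\in Q\times\{0,1\}\times\mathbb R:\ \tau\ge r_i(x)^2(1-z)\},$$
and define
$$
\ell(Q)=\inf\Big\{\sum_i\tau_i+\lambda\|Tx\|_2^2:\ (x,z_i,\tau_i)\in\operatorname{conv}Y_i(Q)\ \ \forall i,\ \ \mathbf 1^\top z\le m-h\Big\}. \tag{8}
$$
This is the strongest relaxation that convexifies each loss term separately over $Q$. For $Q=\mathbb R^n$ it is the trivial relaxation of [9, Proposition 1]. For a cube it is a conic quadratic problem, by disjunctive programming [4].

**Proposition 4.** *Let $Q$ be a $\delta$-cube.*

*(i) On $\mathcal E$, an optimal solution $\hat x$ of (8) satisfies $F(\hat x)\le\ell(Q)+\Lambda^3m\delta^2$.*

*(ii) Some vertex $\hat x$ of $Q$ satisfies $F(\hat x)\le\min_QF+nm\delta^2$.*

*Proof.* (i) Write $r_i=r_i(\hat x)$ and $s=s(\hat x)$. For each $i$ there are $x^0,x^1\in Q$ with $\hat x=(1-z_i)x^0+z_ix^1$ and $\tau_i\ge(1-z_i)r_i(x^0)^2$. Since $\|x^0-\hat x\|\le z_i\delta$,
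$$
\begin{aligned}
\tau_i+z_is^2&\ge(1-z_i)r_i^2+z_is^2-2\delta|r_i|z_i(1-z_i)\\
&\ge\min\{r_i^2,s^2\}+z_i(1-z_i)\big(|r_i^2-s^2|-2\delta|r_i|\big).
\end{aligned}
$$
The last term is nonnegative unless $||r_i|-s|<2\delta$. By (1) this happens for at most $2\Lambda m\delta$ indices, and for each of them the term is at least $-2\Lambda\delta$. Summing over $i$ and using (6) and $\mathbf 1^\top z\le m-h$, we get $\ell(Q)\ge F(\hat x)-4\Lambda^2m\delta^2$.

(ii) Let $x$ minimize $F$ on $Q$, with kept set $S$. Let $V$ be a random vertex of $Q$ with independent coordinates and mean $x$. Each coordinate has variance at most $\delta^2/4$, and the coefficient of $x_j^2$ in $q_S$ is at most $2m$. Thus $\mathbb EF(V)\le\mathbb Eq_S(V)\le q_S(x)+nm\delta^2$. ∎

**Algorithm 2.** Start with the $2^n$ cubes of side $\Lambda$, and proceed level by level. For every cube of the current level, solve (8) and update the incumbent with $\hat x$. Then delete the cubes whose bound is at least the incumbent value, and split the others. When $\delta<2/m$, finish with Proposition 2.

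On every input, Algorithm 2 returns a solution and a proof that no point of $X$ is better. On $\mathcal E$, the box $X$ contains all minimizers.

*Remark 3.* By Proposition 4(ii), one may instead take $\hat x$ to be the best vertex and use the valid bound $F(\hat x)-nm\delta^2$. The results of §5.2 hold for this choice as well, and bounding a node then takes only $Cm$ operations.

### 5.2 Size of the tree

On $\mathcal E$, the incumbent value after level $\delta$ is at most $F^*+\Lambda^3m\delta^2$. Indeed, either a cube containing a minimizer is still present and Proposition 4 applies to it, or such a cube was deleted and the incumbent is optimal. Applying Proposition 4 once more, we find that
$$
\text{every surviving }\delta\text{-cube contains a }2\Lambda^3m\delta^2\text{-optimal point.} \tag{9}
$$
There are $O(\log(m\Lambda))$ levels. The complement of $\mathcal E$ contributes at most one to the expected number of nodes.

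**Theorem 3.** *Under (A1)–(A3), the expected number of nodes of Algorithm 2 is at most $m^{n/4}\Lambda^{O(n)}$.*

*Proof.* By (9) and Theorem 1, the expected number of surviving $\delta$-cubes is at most $\Lambda^{O(n)}(m\delta)^{n/3}$. It is also at most $(2\Lambda/\delta)^n$. Use the first bound for $\delta\le m^{-1/4}$ and the second otherwise. ∎

In [9], regularization strengthens the relaxation. We now show that it also helps in a different way: generic weights remove the factor $m^{n/4}$, whatever the adversary does.

**Proposition 5.** *Let the regularizer be $m\sum_j\omega_jx_j^2$. Suppose that $\omega_1,\dots,\omega_n\in[0,1/n]$ are independent of each other and of the noise, with densities at most $\phi$, and that (A1)–(A3) hold for all their values. Then the expected number of nodes of Algorithm 2 is at most $(\phi\Lambda)^{O(n)}$.*

*Proof.* Fix $y\in\mathcal E$, and let $F_0$ be the objective without regularization. By (9) and Proposition 4(ii), every surviving $\delta$-cube has a $t$-optimal vertex, where $t=3\Lambda^3m\delta^2$.

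Fix a vertex $x=\delta k$ with $k\in\mathbb Z^n$. Put $D_j^\pm=F_0(x\pm\delta e_j)-F_0(x)$, where $e_j$ is the $j$-th unit vector. Using a kept set at $x$ at both neighbors gives $D_j^++D_j^-\le2m\delta^2$. If $x$ is $t$-optimal, then $F(x\pm\delta e_j)\ge F(x)-t$, and so
$$-D_j^+-t-m\delta^2\le2m\delta^2k_j\omega_j\le D_j^-+t+m\delta^2 .$$
For $k_j\ne0$, this confines $\omega_j$ to an interval of length at most $4\Lambda^3/|k_j|$ that does not depend on $\omega$. By independence, the expected number of $t$-optimal vertices is at most
$$\Big(1+2\sum_{k=1}^{\Lambda m}\frac{4\phi\Lambda^3}k\Big)^n\le(\phi\Lambda)^{O(n)} .$$
Each vertex belongs to at most $2^n$ cubes, and the result follows. ∎

A similar conclusion holds without regularization under a standard condition of asymptotic statistics. Fix $\sigma$ and $\alpha\in[1/2,1)$, and let $\lambda=0$ and $h=\lceil\alpha m\rceil$. Let the pairs $(a_i,\bar y_i)$ be drawn independently from a fixed distribution on $\{\|a\|_1\le1,\ |\bar y|\le1\}$. The population objective is $f(x)=\max_{s\ge0}g(x,s)$, where
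$$g(x,s)=\mathbb E\min\{(y-a^\top x)^2,s^2\}-(1-\alpha)s^2 .$$

**Proposition 6.** *Suppose that $f$ has a unique minimizer $x^\circ$, that $\nabla^2f(x^\circ)\succ0$, and that (A3) holds for a fixed $\gamma$ with probability tending to one. Then, with probability tending to one as $m\to\infty$, Algorithm 2 explores $(\log m)^{O(n)}$ nodes.*

*Proof.* In this proof constants may depend on the population, and all statements hold with probability tending to one.

The function $g$ is smooth for $s>0$, and $\partial_sg=2s(\alpha-\Pr(|y-a^\top x|\le s))$. It is therefore maximized at the $\alpha$-quantile $s^\circ(x)$ of $|y-a^\top x|$, which is smooth by the implicit function theorem. For $v\in\mathbb R^n$, put $d=(v,\nabla s^\circ(x^\circ)^\top v)$. At the point $(x^\circ,s^\circ(x^\circ))$ we have $\partial_sg=0$, and hence $d^\top\nabla^2g\,d=v^\top\nabla^2f(x^\circ)v$. By continuity, $d^\top\nabla^2g\,d\ge c\|v\|^2$ on a ball $W$ around that point.

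Consider a second difference $f_i(p+d)+f_i(p-d)-2f_i(p)$ with $p\pm d\in W$. It is always at most $C\|v\|$ in absolute value. It is at most $C\|v\|^2$ in absolute value unless the segment meets a kink of $f_i$, which has probability at most $C\|v\|$. Bernstein's inequality on a net of spacing $m^{-3}$ now gives, uniformly over $p\pm d\in W$ with $\|v\|\ge1/m$,
$$
G(p+d)+G(p-d)-2G(p)\ge cm\|v\|^2-C\sqrt{m\log m}\,\|v\|^{3/2}-C\|v\|\log m. \tag{10}
$$

Levels with $\delta>\Lambda^{-2}$ have $\Lambda^{O(n)}$ cubes. For $\delta\le\Lambda^{-2}$, put $t=2\Lambda^3m\delta^2\le2m/\Lambda=o(m)$. By (A3) and $\|y\|_2^2\le3m$, all $t$-optimal points lie in a fixed compact set, which we may take to contain a neighborhood of $x^\circ$. On that set the uniform law of large numbers gives $F/m\to f$ and $s\to s^\circ$. So all $t$-optimal points are within $o(1)$ of $x^\circ$.

If $x+v$ and $x-v$ are two such points, then $p=(x,s(x))$ satisfies $p\pm d\in W$. By (6), the left side of (10) is at most $F(x+v)+F(x-v)-2F(x)\le2t$. Hence $\|v\|\le C\sqrt{t/m}+C\log m/m\le\Lambda^2\delta$. By (9), only $\Lambda^{O(n)}$ cubes survive at each level. ∎

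By Remark 3, Propositions 5 and 6 give certified optimal solutions in near-linear time.

### 5.3 Lower bounds

We first show that the exponent in Theorem 3 cannot be improved by any other way of dividing the coefficient space into convex pieces.

**Theorem 4.** *Fix $n$. For all large multiples $m$ of $4n$, there is an instance satisfying (A1)–(A3) with $\lambda=0$, $h=m/2$, $\sigma=1/\log m$ and $\gamma\ge c$ for which the following holds with probability tending to one. Every cover of $[-\frac14,\frac14]^n$ by convex sets $Q$, each having $\ell(Q)\ge F^*$ or diameter at most $m^{-1/4}$, has at least $c\,(m/\log m)^{n/4}$ members.*

*Proof.* **The instance.** Choose $4n$ vectors of unit $\ell_1$ norm, any $n$ of which are linearly independent. Each is the feature vector of a group of $m'=m/(4n)$ observations. Within a group, the values $\bar y_i$ are the midpoints of $m'$ equal subintervals of $[-1,1]$. Any $m/2$ observations include at least $m'/4$ members of each of $n$ groups, so (A3) holds with a constant $\gamma$.

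Let $\pi$ be the density of the sum of a uniform variable on $[-1,1]$ and an independent $\mathcal N(0,\sigma^2)$ variable. Then $\pi\le1/2$ everywhere, and $\pi\ge1/2-1/m$ on $[-0.9,0.9]$. Put $D=\sqrt{m\log m}$.

The expected number of responses of a group below a given level is a Riemann sum of a monotone function, so it is within one of the value predicted by $\pi$. We apply Hoeffding's inequality at $m$ quantiles of $\pi$. With probability tending to one, every interval $I$ then contains $m'\int_I\pi\pm CD$ responses of every group. We assume that this holds.

**The objective is flat.** For all $x$ and $u\ge0$, at most $mu+CD$ observations have $|r_i(x)|\le u$. At least $mu-CD$ do if $\|x\|\le1/4$ and $u\le0.6$. Moreover,
$$G(x,s)=hs^2-\int_0^s2u\,\#\{i:|r_i(x)|\le u\}\,du .$$
Taking $s=1/2$ in (6) gives $F^*\ge m/24-CD$. If $\|x\|\le1/4$, then $s=s(x)=1/2+o(1)$, and
$$
F(x)\le m\left(\tfrac12s^2-\tfrac23s^3\right)+CD\le\tfrac m{24}+CD\le F^*+2CD. \tag{11}
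$$

**The relaxation has a gap.** Let $\delta=K(\log m/m)^{1/4}$ for a large constant $K$. Suppose that $Q\cap[-\frac14,\frac14]^n$ contains points $x\pm v$ with $\|v\|=\delta$, and write $s=s(x)$. For some group, the feature vector $a$ has $w=|a^\top v|\in[c\delta,\delta]$. Since $mw$ is much larger than $D$, this group contains $k=\lfloor m'w/4\rfloor$ kept observations with $s-w/2<|r_i(x)|<s$. It also contains $k$ discarded observations with $s<|r_i(x)|<s+w/2$.

Start from the integer solution at $x$. For these $2k$ observations, set $z_i=1/2$ and $\tau_i=(|r_i(x)|-w)^2/2$. This preserves $\mathbf 1^\top z$. It is feasible in (8) because, for a suitable sign, $(x,z_i,\tau_i)$ is the midpoint of $(x\pm v,0,2\tau_i)$ and $(x\mp v,1,0)$.

Each pair of one kept and one discarded observation changes the objective by at most
$$\tfrac12(s-w)^2+\tfrac12(s-w/2)^2-(s-w/2)^2\le-w/5 .$$
With (11), this gives $\ell(Q)\le F^*+2CD-cK^2D<F^*$ when $K$ is large.

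Every member of the cover therefore meets $[-\frac14,\frac14]^n$ in a set of diameter at most $2\delta$. Comparing volumes shows that there are at least $(4\delta)^{-n}$ members. ∎

Finally, we show that the bound $m\Lambda^{O(n)}$ cannot be replaced by one with exponent $o(n)$. The reduction is of a standard type; see [8] for the related maximum feasible subsystem problem.

**Proposition 7.** *Suppose that an algorithm solves (LTS) under (A1)–(A3), with probability at least $2/3$, in expected time $f(n)(m/(\sigma\gamma))^{o(n)}$ for some computable function $f$. Then a randomized algorithm decides whether a graph on $N$ vertices has an $n$-clique in time $f(n)N^{o(n)}$, apart from a polynomial-time reduction.*

In the bit model, such a clique algorithm contradicts the randomized exponential time hypothesis, by the reduction in [5].

*Proof.* Number the vertices $0,\dots,N-1$. We may assume that $N\ge n$ is large and that the graph has an edge. For each $j\le n$, form the family of equations $x_j=u$, where $u$ ranges over the vertices. For each $j<l$, form the family $x_j+Nx_l=u+Nu'$, where $(u,u')$ ranges over ordered pairs of adjacent vertices. Let $h_0$ be the number of families and $m_0\le N^4$ the number of equations.

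A clique satisfies $h_0$ equations. Conversely, suppose that $h_0$ equations hold with error less than $1/(4N)$. Then there is exactly one from each family, and rounding $x$ to the nearest integer vector yields a clique.

Divide all equations by $N^2$ and add $m_0$ equations $0=0$. Put $h=m_0+h_0$, $T=I$, $\lambda=N^{-12}$, $\gamma=\lambda/m$ and $\sigma=N^{-6}$. Then (A1)–(A3) hold. Before the perturbation, $\sqrt{F^*}\le N^{-9/2}$ if there is a clique, and $\sqrt{F^*}\ge1/(4N^3)$ otherwise.

The quantity $\sqrt{F^*}$ is a minimum of distances to subspaces, so it is 1-Lipschitz in $y$ for the Euclidean norm. With high probability the perturbation has Euclidean norm at most $3N^{-4}$. The optimal value therefore distinguishes the two cases. ∎

## 6 Conclusions

We showed that the $m^{\Omega(n)}$ cost of exact least trimmed squares does not survive a small Gaussian perturbation of the responses. In every fixed dimension, an optimal solution can be found with high probability in expected linear time. For spatial branch-and-bound with termwise convexification, the exponent of $m$ in the number of nodes is exactly $n/4$. Generic regularization or a regular population reduces this exponent to zero.

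Two questions remain open. We do not know whether some other proof system can certify optimality in near-linear time on every smoothed instance, since Theorem 4 covers neither branching on $z$ nor relaxations that couple several observations. Our bounds are also asymptotic in $m$ and grow exponentially with $n$, and the practical performance of Algorithm 2 has yet to be tested.
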